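# ONE UNREAD TABLE: A SHORT PROOF OF THE PREDICTION–EXECUTION SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher that sees the answer can improve a student's final prediction while teaching it to stop too soon. Anonymous (2027) proves this separation for a sequential lookup task. That proof conditions on survival at each stage, identifies the fitted student by an induction on coverage, sums over stopping times, and couples ideal and finite models. We give a proof that needs none of these steps. One independence statement about the last table determines both the training target and the accuracy. One product inequality gives both uniqueness of the fit and the transfer to finite logits. The theorem is recovered in its full technical form, with a necessary and sufficient threshold. The same tools prove its two companion theorems. For finite training they give a stronger conclusion: the required logit suppression does not depend on the number of updates.

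## 1 INTRODUCTION

In on-policy self-distillation, a model learns from a copy of itself that is shown extra information (Zhao et al., 2026). Such supervision sometimes damages reasoning (Kaur et al., 2026). Anonymous (2027), called the *source paper* below, explains this by distinguishing **prediction**, the accuracy after a finished computation, from **execution**, the probability of finishing. Its main result, Theorem 1, computes both exactly and shows that privilege can raise the first while lowering overall accuracy. Theorems 2 and 3 treat finite training and teacher-generated data.

The original proof follows the student through the stages of the task, tracking what remains unknown and which states are reached. It rests on 28 supporting lemmas and propositions, and the companion theorems use another 61. We replace these with four short lemmas, all proved here. Our contributions are as follows.

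1. **A simpler proof of the separation.** Nothing the student does before the terminal stage depends on the last table. Every student therefore receives the same mean label, and every early answer is a guess. A product inequality completes the argument (Theorem 1).
2. **Finite training without comparing two runs.** A finite-network update is an ideal update toward a slightly moved target. One scalar identity then handles both processes and gives a guarantee uniform in training time (Theorem 2).
3. **The same argument for all protocols.** Changing who collects the data changes only one mixing weight (Theorem 3).

The proof of the main theorem consists of Appendix B.1 and the four lemmas in Appendix C. It does not depend on the other two theorems.

## 2 RELATED WORK

### 2.1 Privileged Information and Policy Averaging

The task, networks and theorems come from the source paper, which contains the only earlier proofs we know. Weihs et al. (2021, Proposition 1) show that imitation averages a privileged teacher over what the student cannot see. Warrington et al. (2021, Theorem 1) prove a closely related result and study its on-policy fixed point, and Nguyen et al. (2026) state the identity for self-distillation. Our Lemma 2 is this known fact. Di et al. (2026, Theorem 4.1) derive posterior teacher weights for teacher-generated data, of the kind appearing in Theorem 3. The source paper's Lemma D.36 uses the last table to obtain a conditional law for the task alone. Our Lemma 1 applies that observation to the whole preterminal rollout, which removes the need to condition on survival.

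### 2.2 Rollout Comparison and Training Dynamics

Bounds that pass from one-step errors to rollout errors include the simulation lemma (Kearns & Singh, 2002). Sharp multiplicative versions appear in Bian & Abate (2017) and Lobel & Parr (2024). Lemma 3 is an elementary case, which we also use with zero error to identify a fixed point. Strauss et al. (2026) derive distillation gradients weighted by prefix probabilities, and Piskorz et al. (2026) bound their sensitivity to the rollout law. Our moved-target argument is an instance of the standard stability of contractions under bounded disturbances (see Jiang & Wang, 2001).

## 3 PROBLEM SETUP

**The task.** Fix $K,M\ge2$, and put $d=K-1$ and $u=1/M$. Draw a state $S_0\in[M]$ and permutations $f_1,\dots,f_K$ of $[M]$, uniformly and independently. Set $S_j=f_j(S_{j-1})$. The answer is $Y=S_K$.

**What the student can do.** The $KM$ tokens are continuations $C_{j,s}$, for $j\in[d]$ and $s\in[M]$, and answers $A_i$, for $i\in[M]$. The stage and state start at $(t,s)=(0,S_0)$. Emitting $C_{j,s'}$ moves them to $(j,s')$, whether or not the token is correct. The current lookup is $z=f_{t+1}(s)$. Generation ends at the first answer or after $K$ tokens. We regard the task as part of every prefix and rollout.

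A student assigns a next-token distribution, or *column*, to each *feature* $\zeta=(t,s,z)$. Setting 3 omits $s$ from the feature. A column is *legal* if it is supported on the answers together with, when $t<d$, the token $C_{t+1,z}$. A student is legal if its column is legal at every feature it visits with positive probability. It then emits $C_{1,S_1},\dots,C_{t,S_t}$ for some $t\le d$, followed by an answer. In particular, $z=Y$ whenever it reaches stage $d$.

**What the teacher knows.** An independent bit $B\sim\mathrm{Bernoulli}(\rho)$, with $0\le\rho<1$, is drawn once per rollout. The teacher's label is $q_B$. Here $q_0$ is the initial student, while $q_1$ may also depend on $Y$.

**Distillation.** For a law $\mu$ of rollouts and labels, the loss is
$$\mathcal L_\mu(p)=\mathbb E_\mu\sum_{h}D_{\rm KL}\big(q_B(\cdot\mid h)\,\|\,p(\cdot\mid\zeta(h))\big),$$
where $h$ ranges over the prefixes at which a token is emitted. A *fit* minimizes this loss with $\mu$ fixed. It is *self-consistent* if it also generates the rollouts of $\mu$.

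**Evaluation.** We write $A_{\rm free}$ for the probability of answering $A_Y$, and $P_{\rm complete}$ for the probability of emitting all $d$ correct continuations. Forced accuracy $A_{\rm forced}$ is measured with early answers masked and the remaining probabilities renormalized. The teacher's accuracy on its own rollouts, averaged over $B$, is $A_T$.

A *channel* $Q$ assigns an answer distribution $Q(\cdot\mid y)$ to each $y\in[M]$, and its accuracy is $\operatorname{tr}(Q)/M$. The uniform answer distribution is $U$, and $\delta_v$ is the point mass at $v$. Appendix A specifies the three settings and their networks.

## 4 MAIN RESULTS

### 4.1 The Prediction–Execution Separation

In Setting 1, $q_0$ finishes the computation and answers through a channel $Q_0$ of accuracy $a_0>u$, while $q_1$ answers correctly at once. Define $Q_\rho=(1-\rho)Q_0+\rho I_M$, $a_\rho=(1-\rho)a_0+\rho$, and
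$$p_\rho(\cdot\mid t,s,z)=\begin{cases}(1-\rho)\delta_{C_{t+1,z}}+\rho U,&t<d,\\ Q_\rho(\cdot\mid z),&t=d.\end{cases}$$

**Theorem 1 (Prediction and survival).** *In Setting 1:*

*(i) The unique self-consistent fit is $p_\rho$. It visits each feature $(t,s,z)$ with probability $(1-\rho)^t/M^2$, and it equals the initial student when $\rho=0$.*

*(ii) Its accuracies satisfy*
$$\boxed{A_{\rm free}=u+(a_\rho-u)P_{\rm complete}},\qquad P_{\rm complete}=(1-\rho)^d,\qquad A_{\rm forced}=A_T=a_\rho.$$

*(iii) As a function of $\rho\in[0,1)$, $A_{\rm free}$ strictly decreases if and only if $a_0\ge(1+du)/K$. Both $A_{\rm forced}$ and $A_T$ strictly increase if and only if $a_0<1$.*

*(iv) For $0<\varepsilon<1$, replace each student and teacher column $p$ by $(1-\varepsilon)p+\varepsilon/(KM)$. The network realizes these columns with logits of magnitude at most $\log(KM/\varepsilon)$. Each of $A_{\rm free}$ and $A_T$ changes by at most $1-(1-\varepsilon)^K\le K\varepsilon$.*

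Together with Lemmas 2 and 4 and the conditional laws recorded in its proof, this gives all of the source paper's technical version, Theorem C.1.

### 4.2 The Separation During Finite Distillation

Setting 2 trains $K$ logits, starting from $\theta_0$, with step size $\eta$. Illegal tokens have logit $-L$. Write $\theta_n$ for the iterates and $F_L,G_L$ for free and forced accuracy. The *comparison process* $\bar\theta_n$ is the case $L=\infty$. It has continuation probabilities $c_1(n),\dots,c_d(n)$ and terminal accuracy $a(n)$.

At $L=\infty$, the two teachers have continuation probabilities $c_0>c_{\rm ref}$ and terminal accuracies $a_0<a_{\rm ref}$. Put
$$\Delta_c=c_0-c_{\rm ref},\quad \Delta_a=a_{\rm ref}-a_0,\quad c_*=c_0-\rho\Delta_c,\quad a_*=a_0+\rho\Delta_a.$$
For a closed interval $I\subset(0,1)$, let $\lambda(I)=\min_{y\in I}y(1-y)$.

**Theorem 2 (Finite dynamics, uniformly in time).** *In Setting 2:*

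*(i) We have $c_j(n)\downarrow c_*$ and $a(n)\uparrow a_*$, with*
$$\begin{aligned}\operatorname{logit}c_j(n+1)-\operatorname{logit}c_j(n)&=\eta\,[c_*-c_j(n)]\prod_{i<j}c_i(n),\\ \operatorname{logit}a(n+1)-\operatorname{logit}a(n)&=\eta\,[a_*-a(n)]\prod_{i\le d}c_i(n).\end{aligned}$$

*(ii) With $H_N=\eta\sum_{n<N}\prod_{i\le d}c_i(n)$ and $\lambda_a=\lambda([a_0,a_*])$,*
$$0\le a_*-a(N)\le\rho\Delta_ae^{-\lambda_aH_N}.$$

*(iii) Suppose $\rho>0$ and $\Delta_ac_0<d\Delta_c(a_0-u)$. Then $D=(a_0-u)c_0^d-(a_*-u)c_*^d$ is positive. There are finite $N_0,L_0$ such that, for all $N\ge N_0$ and $L\ge L_0$,*
$$G_L(\theta_N)-G_L(\theta_0)\ge\tfrac12\rho\Delta_a,\qquad F_L(\theta_0)-F_L(\theta_N)\ge\tfrac12D.\tag{4.1}$$

The source paper's sufficient $L$ grows linearly with $N$. Here one $L$ works for all large $N$. The additional numerical bounds of its Theorem C.2 are recovered in Appendix B.4.

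### 4.3 Early Teacher Answers and Later Supervision

In Setting 3, teacher $b$ continues with probability $c_b$ and has a terminal channel $Q_b$ of accuracy $a_b$. There are four protocols, with independent $\mathrm{Bernoulli}(\rho)$ bits $B_{\rm col}$ and $B$.

| Protocol | Collector | Label |
|---|---|---|
| RETAIN | $q_{B_{\rm col}}$ | $q_{B_{\rm col}}$ |
| RELABEL | $q_{B_{\rm col}}$ | $q_B$ |
| ON | the fit itself | $q_B$ |
| PROCESS | the fit itself | $q_0$ for $t<d$; $q_B$ for $t=d$ |

With $0^0=1$, put
$$D_t=(1-\rho)c_0^t+\rho c_1^t,\qquad w_t=\rho c_1^t/D_t,\qquad \bar c=D_1,\qquad \bar a=(1-\rho)a_0+\rho a_1.$$
Obtain $\bar q_1$ from $q_1$ by averaging over uniform $Y$ when $t<d$, and setting $Y=z$ when $t=d$.

**Theorem 3 (Selection and fitting).** *In Setting 3:*

*(i) Given the task and that teacher collection reaches stage $t$, the probability of $B_{\rm col}=1$ is $w_t$.*

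*(ii) Each protocol has the unique fit $m=(1-h_t)q_0+h_t\bar q_1$, with terminal channel $(1-h_d)Q_0+h_dQ_1$, where:*

| Protocol | $h_t$ | Continuation probability | $A_{\rm free}-u$ |
|---|---|---|---|
| ON, RELABEL | $\rho$ | $\bar c$ | $(\bar a-u)\bar c^{\,d}$ |
| RETAIN | $w_t$ | $D_{t+1}/D_t$ | $(1-\rho)c_0^d(a_0-u)+\rho c_1^d(a_1-u)$ |
| PROCESS | $\rho\mathbf 1\{t=d\}$ | $c_0$ | $(\bar a-u)c_0^d$ |

*(iii) Let $c_0=1$, $c_1=0$, $Q_1=I_M$ and $x=1-\rho\in(0,1)$. Then*
$$A_{\rm ON}-A_{\rm RETAIN}=x(1-x^d)(T-a_0),\qquad T=u+\frac{(1-u)x^{d-1}}{1+x+\dots+x^{d-1}}.$$
*For $K=2$, $T=1$. For each $K>2$, suitable channels $Q_0$ give equality and both strict orderings.*

## 5 COMPARISON WITH THE ORIGINAL PROOF

### 5.1 Steps That Are Removed

Numbers beginning with D refer to the source paper.

| Original step | Replacement |
|---|---|
| Random seeds, a filtration and suffix counting at each stage (Lemmas D.3–D.5, Proposition D.2) | One independence statement (Lemma 1) |
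| A sum over stopping times, with separate forced and teacher calculations (Propositions D.7–D.9) | The same independence statement |
| An induction alternating coverage and projection (Lemma D.10, Proposition D.4) | Lemma 3 with $\varepsilon=0$ |
| Constructed couplings (Lemmas D.13–D.14, Propositions D.24 and D.26) | Lemma 3 with $\varepsilon>0$ |
| Accumulated error between two training runs (Lemma D.23, Proposition D.25) | A moved target in the scalar update |

The last row concerns Theorem 2; we compare two runs only to recover the source paper's bound on their distance. We retain its network constructions, KL projection, monotonicity derivative and scalar mean-value step.

The proof of Theorem 1 also uses less randomness. Only the visit formula, and hence uniqueness at every feature, depends on the law of $(S_0,f_1,\dots,f_d)$. The accuracy formulas hold even if these are fixed, provided $f_K$ is uniform and independent of them.

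### 5.2 A Numerical Example

The source paper simulates $K=M=2$, $c_0=a_{\rm ref}=0.99$, $c_{\rm ref}=0.1$, $a_0=0.9$, $\rho=0.2$, $\eta=1$, $N=600$ and $L=20$. It reports a sufficient $L$ of about $1485$, so its guarantee does not cover the run.

Our estimate (B.4) applies with $I=[0.8,0.99]$. The target shift is below $2\cdot10^{-7}$, the exponential factor is below $0.009$, and each accuracy error in (B.2) is below $2\cdot10^{-6}$. This certifies a forced gain above $0.017$ and a free loss above $0.054$. The reported values are $0.018$ and about $0.0566$.

## 6 CONCLUSION AND LIMITATIONS

The prediction–execution separation follows from policy averaging, independence of the last table, and a product inequality. The models are those of the source paper, with restricted readouts and exact population objectives. We make no claim about sampled gradients or unrestricted language models.

# APPENDIX

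## A THEORETICAL SETTINGS AND ASSUMPTIONS

### A.1 The Three Settings

**Setting 1.** The student may choose any legal column at each feature. The teacher $q_0$ equals $\delta_{C_{t+1,z}}$ for $t<d$ and $Q_0(\cdot\mid z)$ for $t=d$, where $Q_0$ is any channel of accuracy $a_0>u$. The teacher $q_1$ equals $\delta_{A_Y}$. Forced evaluation masks answers while $t<d$.

**Setting 2.** Assume $0<c_{\rm ref}<c_0<1$, $u<a_0<a_{\rm ref}<1$ and $0<\eta\le1$. For $\theta=(\theta^1,\dots,\theta^K)$, token probabilities are proportional to these weights.

| Token | Student $p_{\theta,L}$ | Teacher $q_1$ |
|---|---|---|
| $C_{t+1,z}$, if $t<d$ | $M\exp(\theta^{t+1})$ | $\frac{(M-1)c_{\rm ref}}{(1-c_{\rm ref})(1-a_{\rm ref})}$ |
| Favored answer | $(M-1)\exp(\theta^K)$ on $A_z$, only if $t=d$ | $\frac{(M-1)a_{\rm ref}}{1-a_{\rm ref}}$ on $A_Y$ |
| Each other answer | $1$ | $1$ |
| Each other continuation | $e^{-L}$ | $e^{-L}$ |

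Start at $\theta_0=(\operatorname{logit}c_0,\dots,\operatorname{logit}c_0,\operatorname{logit}a_0)$, and let $q_0=p_{\theta_0,L}$. The update is $\theta_{n+1}=\theta_n-\eta g_L(\theta_n)$. Here $g_L$ is the loss gradient with the current student's rollout law held fixed. Forced evaluation masks answers in the first $d$ outputs. Write $\sigma(x)=1/(1+e^{-x})$, and let $\|\cdot\|$ be the maximum norm.

**Setting 3.** The student may choose any column at each feature $(t,z)$. Assume $0\le c_1<c_0\le1$ and $u<a_0\le a_1\le1$. For $t<d$,
$$q_0=c_0\delta_{C_{t+1,z}}+(1-c_0)U,\qquad q_1=c_1\delta_{C_{t+1,z}}+(1-c_1)Q_1(\cdot\mid Y).$$
For $t=d$, $q_0=Q_0(\cdot\mid z)$ and $q_1=Q_1(\cdot\mid Y)$.

### A.2 The Networks

Each network has one causal layer with two heads, followed by one hidden ReLU layer. The prompt holds the $KM$ records $(\ell,i,f_\ell(i))$, a reference $r$, and an initial query. The reference is $Y$ for $q_1$ and $\perp$ otherwise. At most $KM+K+1$ positions are visible at any prediction.

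The current token carries one-hot codes of $t$ and $s$. The step head gives a record the score $\mathbf 1\{\ell=t+1\}+\mathbf 1\{i=s\}$, an inner product of such codes, and the value $e_{f_\ell(i)}$. The reference head gives the reference slot score $1$ and value $e_r$. Other scores and values are zero. All fields occupy disjoint residual blocks. The logits are linear in the following *decoded coordinates* alone.

In Settings 1 and 2, attention is softmax with scale $\beta\ge\log(7(KM+K))$. For each tuple $(t',s',z',r')$, let $b$ be the sum of the corresponding coordinates of the stage code, state code and two head outputs. Its decoded coordinate is
$$2\,[\operatorname{ReLU}(b-13/4)-\operatorname{ReLU}(b-15/4)].$$
There are $KM^2(M+1)$ decoded coordinates, twice as many hidden units, and $O(K+M)$ other coordinates.

In Setting 3, attention is hard and the reference value is $(B,Be_Y)$. With $v$ the step-head output, the $KM(M+1)$ decoded coordinates are
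$$\operatorname{ReLU}(\mathbf 1\{t=t'\}+v_{z'}-B-1),\qquad \operatorname{ReLU}(\mathbf 1\{t=t'\}+v_{z'}+B+(Be_Y)_y-3).$$
The other blocks are a constant and a slot marker (dimension $1$ each), table key and query ($K+M$ each), table value and step output ($M$ each), reference value and output ($M+1$ each), and stage ($K$). They total $3K+6M+4$ coordinates.

## B PROOFS OF THE MAIN THEOREMS

Lemma 4 shows that the networks realize the columns of Appendix A.1, so we work with columns throughout.

### B.1 Theorem 1

*Proof.* **(i)** Let any student $\pi$ collect the data. Whether it visits a feature with $t<d$ is determined by the record $W$ of Lemma 1, and $W,Y,B$ are independent. Given the visit, the label is therefore $\delta_{C_{t+1,z}}$ with probability $1-\rho$, and otherwise $\delta_{A_Y}$ with $Y$ uniform. At $t=d$ we have $Y=z$, and $B$ is still independent. So the mean label is the column of $p_\rho$, whatever $\pi$ is. By Lemma 2,
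$$\pi\text{ is a self-consistent fit}\iff\pi=p_\rho\text{ at every feature that }\pi\text{ visits}.$$

Thus $p_\rho$ is such a fit. By Lemma 3 with $p=\pi$, $p'=p_\rho$ and $\varepsilon=0$, every such fit has the rollout law of $p_\rho$. This law continues with probability $1-\rho$ regardless of the task, and $(S_t,S_{t+1})$ is uniform. It visits each feature with probability $(1-\rho)^t/M^2>0$, so the fit is unique. At $\rho=0$, its definition is that of $q_0$.

**(ii)** We have just seen that $P_{\rm complete}=(1-\rho)^d$, and Lemma 1 gives $A_{\rm free}$. Both the masked student and $q_0$ are legal and always complete, so the same lemma gives them accuracies $a_\rho$ and $a_0$. Since $q_1$ is always right, $A_T=a_\rho$.

**(iii)** The slope of $a_\rho$ is $1-a_0$. With $x=1-\rho$,
$$A_{\rm free}=u+(1-u)x^d-(1-a_0)x^{K},\qquad \frac{\partial A_{\rm free}}{\partial x}=x^{d-1}\big[d(1-u)-K(1-a_0)x\big].$$
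If $K(1-a_0)\le d(1-u)$, that is, $a_0\ge(1+du)/K$, the derivative is positive on $(0,1)$. Otherwise it is negative near $x=1$.

**(iv)** Smoothed probabilities lie in $[\varepsilon/(KM),1]$, and their logarithms serve as logits. Each is at least $1-\varepsilon$ times the original probability. Apply Lemma 3 to the success indicator, conditioning on $B$ for the teacher. ∎

*Remark.* The source paper also records that a visit to $(t,s,z)$ leaves the law of $f_{t+2},\dots,f_K$ unchanged. This holds because the probability of the visit, given the task, involves only $S_0,f_1,\dots,f_{t+1}$. The identity at $\rho=0$ survives smoothing because equal columns remain equal.

### B.2 Theorem 2

*Proof.* **The gradient.** Put $V_j=\prod_{i<j}\sigma(\theta^i)$, $y_j=c_*$ for $j\le d$, and $y_K=a_*$. At stage $j-1$, only $\theta^j$ enters the student, additively in the logit of one token $v$. This token is $C_{j,z}$ for $j\le d$ and $A_z$ for $j=K$. The KL derivative is therefore $p(v)-q(v)$.

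For $L=\infty$ the student is legal, reaches this stage with probability $V_j$, and has $p(v)=\sigma(\theta^j)$. The mean of $q(v)$ is $y_j$. With Lemma 1, this gives
$$g_\infty^j=V_j\big(\sigma(\theta^j)-y_j\big),\qquad F_\infty=u+\big(\sigma(\theta^K)-u\big)V_K,\qquad G_\infty=\sigma(\theta^K).\tag{B.1}$$

For finite $L$, put $\varepsilon=KMe^{-L}$. At every $\theta$,
$$\|g_L-g_\infty\|\le3K^2\varepsilon,\qquad |F_L-F_\infty|\le K\varepsilon,\qquad |G_L-G_\infty|\le K\varepsilon e^{\|\theta\|}.\tag{B.2}$$
Indeed, at every prefix the illegal tokens have total weight at most $\varepsilon$, and the legal ones at least $1$. Hence $(1-\varepsilon)p_\infty\le p_L\le p_\infty$ on legal tokens, and likewise for both teachers. Lemma 3 gives the second bound.

Each derivative $p(v)-q(v)$ changes by at most $\varepsilon$, and their sum along any rollout lies in $[-K,K]$. Lemma 3 thus bounds the gradient difference by $K\varepsilon+2K\cdot K\varepsilon$. Under forcing, the correct continuation has weight at least $e^{-\|\theta\|}$, against at most $\varepsilon$ for its competitors. Lemma 3 with $\varepsilon e^{\|\theta\|}$ gives the third bound.

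**One scalar step.** Suppose $x'=x+\eta V(y-\sigma(x))$, where $0\le V\le1$ and $\sigma(x),y\in I$. Then
$$\sigma(x')=(1-\kappa)\sigma(x)+\kappa y\quad\text{for some }\kappa\in[\eta V\lambda(I),1].\tag{B.3}$$
The mean value theorem gives $\kappa=\eta V\sigma'(\tilde x)\in[0,1/4]$, with $\tilde x$ between $x$ and $x'$. So $\sigma(x')$ and $\sigma(\tilde x)$ lie in $I$, and $\sigma'=\sigma(1-\sigma)$ gives the lower bound.

**(i) and (ii).** The recurrences follow from (B.1). Apply (B.3) with $I=[c_*,c_0]$ or $I=[a_0,a_*]$. Each probability moves toward its target without crossing it, and its error is multiplied by at most $e^{-\eta V_j\lambda(I)}$. Since $V_j\ge c_*^{j-1}>0$, it converges. The product of the terminal factors is $e^{-\lambda_aH_N}$.

**(iii)** Fix $I=[\alpha,\alpha']\subset(0,1)$ containing $c_0,a_0$ and having $c_*,a_*$ in its interior. While all $\sigma(\theta^j)$ lie in $I$, we have $V_j\ge\alpha^d$. By (B.2), the finite update is then the scalar step with target $y_j-(g_L^j-g_\infty^j)/V_j$. This is within $\xi=3K^2\varepsilon/\alpha^d$ of $y_j$.

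Take $L$ large enough that $[y_j-\xi,y_j+\xi]\subset I$ for all $j$. By (B.3), the probabilities never leave $I$. Moreover, the error $e=|\sigma(\theta^j)-y_j|$ satisfies $e'-\xi\le(1-\kappa)(e-\xi)$ at each step. Therefore, for every $N$,
$$|\sigma(\theta_N^j)-y_j|\le\xi+|\sigma(\theta_0^j)-y_j|\exp\big(-\eta\alpha^d\lambda(I)N\big).\tag{B.4}$$

The logits stay in a fixed bounded set. By (B.1), (B.2) and (B.4), the two differences in (4.1) tend to $\rho\Delta_a$ and $D$ as $\min\{N,L\}\to\infty$. Finally, $D>0$ because $1+x\le e^x$ gives
$$\frac{(a_*-u)c_*^d}{(a_0-u)c_0^d}\le\exp\Big(\frac{\rho\Delta_a}{a_0-u}-\frac{d\rho\Delta_c}{c_0}\Big)<1.\qquad∎$$

### B.3 Theorem 3

*Proof.* **(i)** Teacher $b$ reaches stage $t$, along the correct path, with probability $c_b^t$ on every task. By Bayes' rule, conditioning on this event leaves the task with its original law, independent of $B_{\rm col}\sim\mathrm{Bernoulli}(w_t)$.

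**(ii)** The states are independent and uniform by Lemma 1. So (i) shows that teacher collection visits each feature with probability $D_t/M>0$, with mean label $m$. Lemma 2 settles RETAIN and RELABEL.

For ON and PROCESS, all labels are legal, so Lemma 2 makes every self-consistent fit legal. Under any legal collector, including $m$, Lemma 1 shows that the mean label is $m$. The proof of Theorem 1(i) now applies, with visit probabilities $\bar c^{\,t}/M>0$ and $c_0^t/M>0$.

The continuation probability of $m$ is $(1-h_t)c_0+h_tc_1$. Its product over $t<d$ is $\bar c^{\,d}$, $D_d$ or $c_0^d$ in the three rows. Lemma 1 gives the accuracies.

**(iii)** The table gives the difference $\rho(1-u)x^d-x(1-x^d)(a_0-u)$, which factors as stated. We have $T=1$ if $d=1$, and $u<T<1$ if $d>1$. Mixtures of $I_M$ and the uniform channel attain every $a_0\in(u,1]$. ∎

*Remark.* The remaining comparisons in the source paper's Theorem C.3 follow directly. The initial accuracy is $A_0=u+(a_0-u)c_0^d$. Since $\bar a\ge a_0$ and $c_0\ge\bar c$, PROCESS is at least as accurate as both ON and the initial student. Teacher $q_1$ answers through $Q_1(\cdot\mid Y)$ whenever it stops, so $A_T=(1-\rho)A_0+\rho a_1\ge A_0$. At $\rho=0$, every fit is $q_0$.

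### B.4 Explicit Finite-Horizon Bounds

None of the three theorems needs this subsection. It recovers the remaining constants of the source paper's Theorem C.2. With $\varepsilon=KMe^{-L}$, define
$$\gamma=\min\{\lambda([c_*,c_0])c_*^{d-1},\lambda_ac_*^d\},\quad B_{\rm err}=\rho(\Delta_a+d\Delta_c),\quad A_*=u+(a_*-u)c_*^d,$$
$$R_N=\|\theta_0\|+\eta KN,\quad J=1+4\eta K^3,\quad E_N(L)=20K^3(N+1)e^{R_N}J^N\varepsilon.$$

**Rates and clocks.** The contraction factors in Appendix B.2 are at most $e^{-\eta\gamma}$, and $F_\infty$ is $1$-Lipschitz in each probability. Hence
$$c_j(n)-c_*\le\rho\Delta_ce^{-\eta\gamma n},\quad a_*-a(n)\le\rho\Delta_ae^{-\eta\gamma n},\quad |F_\infty(\bar\theta_n)-A_*|\le B_{\rm err}e^{-\eta\gamma n}.$$
Also $c_j(n)\ge c_*$, and each continuation logit falls by at most $\eta\rho\Delta_c$ per step. Thus
$$H_N\ge\eta Nc_*^d,\qquad H_N\ge\eta\sum_{n<N}\sigma(\operatorname{logit}c_0-\eta n\rho\Delta_c)^d.$$

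**Distance between the runs.** Each of $g_\infty^j$, $F_\infty-u$ and $G_\infty$ is a product of at most $K$ factors that are $1$-Lipschitz and bounded by $1$. Each is therefore $K$-Lipschitz. By (B.2), $r_n=\|\theta_n-\bar\theta_n\|$ satisfies $r_0=0$ and $r_{n+1}\le Jr_n+3K^2\varepsilon$. For $n\le N$, this gives
$$r_n\le3K^2NJ^N\varepsilon\le E_N(L).$$
Since $\|g_L\|\le K$, we have $\|\theta_n\|\le R_N$. So both $|F_L(\theta_n)-F_\infty(\bar\theta_n)|$ and $|G_L(\theta_n)-G_\infty(\bar\theta_n)|$ are at most $K\varepsilon e^{R_N}+Kr_n\le E_N(L)$.

**Budgets.** Under the hypotheses of Theorem 2(iii), choose $N$ and then $L$ so that
$$\eta\gamma N\ge\log\max\{4,4B_{\rm err}/D\},\qquad E_N(L)\le\min\{D,\rho\Delta_a\}/8.$$
The rates cost at most a quarter of each limiting gap, and the two endpoint errors cost at most another quarter. This gives (4.1).

At $L=\infty$, teacher $q_1$ has accuracy $a_{\rm ref}$, and $q_0$ has accuracy at most $a_0$. By Lemma 3, the finite teacher gains at least $\Delta_a-2K\varepsilon\ge(1-\rho/4)\Delta_a$ from its reference.

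**Zero privilege.** If $\rho=0$, then $p(v)-q(v)=0$ at $\theta_0$ on every prefix. Hence $\theta_n=\theta_0$ for all $n$ and $L$, and both accuracies are constant.

## C SUPPORTING LEMMAS

**Lemma 1 (The last table).** *The states $S_0,\dots,S_K$ are independent and uniform. For a legal student, let $W$ record $S_0,f_1,\dots,f_d$ and the tokens emitted in the first $d$ positions. Then $Y$ is independent of $W$. If the terminal columns form a channel $Q$ of accuracy $a$, then*
$$A_{\rm free}=u+(a-u)P_{\rm complete}.$$

*Proof.* Given $S_0,f_1,\dots,f_{j-1}$, the state $f_j(S_{j-1})$ is uniform. This proves the first claim. The first $d$ tokens are sampled without consulting $f_K$, so $f_K$ is independent of $W$, and $Y=f_K(S_d)$ is uniform given $W$.

The record $W$ determines whether the student completes and, if it does not, what it answers. An early answer is therefore right with probability $u$. An answer after completion is right with probability $\mathbb E\,Q(Y\mid Y)=a$. ∎

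**Lemma 2 (Policy averaging).** *In Setting 1 or 3, fix $\mu$. Let $\nu(\zeta)$ be the expected number of visits to $\zeta$ and, when this is positive, let $m_\zeta$ be the mean label over those visits. Then $p$ minimizes $\mathcal L_\mu$ if and only if $p(\cdot\mid\zeta)=m_\zeta$ whenever $\nu(\zeta)>0$.*

*Proof.* Up to a finite entropy term that does not involve $p$, the loss is
$$-\sum_{\zeta:\,\nu(\zeta)>0}\nu(\zeta)\sum_vm_\zeta(v)\log p(v\mid\zeta).$$
Gibbs' inequality states that $-\sum_vm(v)\log p(v)$ is minimized over probability vectors exactly at $p=m$ (Cover & Thomas, 2006, Theorem 2.6.3). The columns vary independently, and each $m_\zeta$ is allowed because all labels are legal. ∎

**Lemma 3 (Product inequality).** *Let $0\le\varepsilon\le1$. Suppose two samplers satisfy $p'(\cdot\mid h)\ge(1-\varepsilon)p(\cdot\mid h)$ at every prefix that $p$ visits. Then every $[0,1]$-valued function $\varphi$ of the rollout satisfies*
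$$|\mathbb E_{p'}\varphi-\mathbb E_p\varphi|\le1-(1-\varepsilon)^K\le K\varepsilon.$$
*The bound $K\varepsilon$ holds trivially for $\varepsilon>1$.*

*Proof.* Put $\kappa=(1-\varepsilon)^K$. Multiplying at most $K$ token probabilities gives $\Pr_{p'}(\omega)\ge\kappa\Pr_p(\omega)$ for every rollout $\omega$. Thus $\mathbb E_{p'}\varphi\ge\kappa\,\mathbb E_p\varphi\ge\mathbb E_p\varphi-(1-\kappa)$. Apply this also to $1-\varphi$. ∎

**Lemma 4 (Exact decoding).** *At every prefix, correct or not, the decoded vector is the one-hot code of the current feature and reference. Hence the readout realizes arbitrary positive columns with finite logits, and all other columns as limits.*

*Proof.* In each head, the intended position beats each of at most $KM+K$ others by a score of at least $1$. Its softmax weight is thus at least $1/(1+(KM+K)e^{-\beta})\ge7/8$. The true tuple has $b\ge2+7/4=15/4$ and decodes to $1$. Any other tuple has a summand at most $1/8$, so $b\le3+1/8<13/4$ and it decodes to $0$.

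With hard attention, each ReLU input is an integer at most $1$, with equality exactly when all its fields match. In both cases the one-hot vector selects one column of the readout matrix. Setting that column to $\log p$ produces $p$. ∎
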